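# Model Predictive Control with Preview: When a Terminal Margin Replaces Detectability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability proofs for nonlinear model predictive control (MPC) usually need a stage cost that is positive definite, detectable or strictly dissipative. This paper shows that the extra decrease margin which Fang and Chen impose on the terminal cost can take over this role. The setting has exact disturbance preview, compact constraints, a robustly invariant terminal neighbourhood of the origin, and quadratic costs with a positive definite input weight. Suppose that the plant is Lipschitz in the input and that its free motion sends no nonzero state exactly to the origin, as holds for sampled smooth differential equations. Then the closed loop is input-to-state stable on its feasible set, for every horizon $N$ and every state weight $Q\ge0$, including $Q=0$. Neither the margin nor the condition on the free motion can be dropped. If, in addition, the margin is quadratic and the plant is Lipschitz in the disturbance and $C^1$ near the origin with an invertible state Jacobian, then the asymptotic disturbance gain is at most $\Lambda^{N+o(N)}$. Here $\Lambda$ is the spectral radius of the Hamiltonian matrix at the origin. For every $\Lambda>1$, a scalar plant attains this exponent however large the margin is.

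## I. Introduction

The standard stability argument for MPC shows that the optimal value decreases by at least the current stage cost [2]. The stage cost therefore tends to zero, and a further hypothesis is needed to conclude that the state does. The usual hypotheses for nonlinear plants fall into two groups.

In the first group, the stage cost detects the state. Observability is used in [3] and cost detectability in [4]. Tight horizon estimates for detectable costs with general terminal costs are obtained in [5].

In the second group, a storage function makes the stage cost positive definite. This is strict dissipativity [6], recently weakened to strict pre-dissipativity by Grüne and Zanon [7]. The latter covers some pure input costs and is the closest earlier result. Both groups exclude a second equilibrium with zero cost, such as the hanging position of a pendulum that is to be swung up with minimum input energy. For unconstrained linear plants more is known: Kleinman's controller is stabilising with no state weight [8], and monotonicity of the Riccati recursion gives further criteria [9].

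MPC with disturbance preview has been analysed for linear plants in [10], [11] and for nonlinear plants by Fang and Chen [1]. In [1], the terminal cost must decrease by the stage cost plus a margin $\sigma_1(\|x\|)$, which is intended to improve disturbance rejection. Input-to-state stability (ISS) is stated there for all $Q\ge0$. However, the proof bounds the stage cost below by a positive definite function of the state. This requires $Q>0$, and in that case ISS holds without any margin.

This raises the question of what the margin does when $Q$ is singular. It acts only on the predicted terminal state, which the plant need never visit. A controller might always plan to reach the origin and always postpone the first move.

The contributions of this paper are the following.

(1) For plants that are Lipschitz in the input and satisfy $f(x,0,0)\ne0$ for $x\neq0$, the margin gives ISS for all $N$ and all $Q\ge0$ (Theorem 1). Detectability, strict dissipativity, uniqueness of minimisers and continuity of the value function are not assumed. The reason is that, along optimal predictions, the terminal state detects the current state.

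(2) Under a quadratic margin and the further regularity in Assumption 6, the growth rate of the disturbance gain with $N$ is bounded in terms of the linearisation and the stage weights alone (Theorem 2). For every value greater than one, some plant attains this bound (Theorem 3).

(3) ISS can fail without the margin, even with the Riccati terminal cost (Theorem 3). It can also fail without the condition on the free motion (Proposition 1), so [1, Theorem 2] does not hold as stated for singular $Q$.

Section II formulates the problem, and Section III proves the stability results. Section IV explains how to check the assumptions. Section V gives the counterexamples and the lower bound, and Section VI concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\|x\|_P^2=x^TPx$, and $\|w\|_\infty=\sup_k\|w(k)\|$. The conjugate transpose of $x$ is $x^*$. A PC-set is a compact convex neighbourhood of the origin. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meanings.

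## II. Problem Formulation

### A. Controlled plant

Consider the system
$$x(k+1)=f(x(k),u(k),w(k)),\tag{1}$$
with $x\in\mathbb X\subset\mathbb R^n$, $u\in\mathbb U\subset\mathbb R^m$ and $w\in\mathbb W\subset\mathbb R^q$. The first three assumptions are those of [1].

*Assumption 1.* Each of $\mathbb X$, $\mathbb U$, $\mathbb W$ is a PC-set.

*Assumption 2.* $f$ is continuous on $\mathbb X\times\mathbb U\times\mathbb W$.

*Assumption 3.* At time $k$ the controller knows the augmented state $z(k)=(x(k),w(k),\dots,w(k+N-1))$.

### B. Definitions and Lemmas

*Definition 1.* The closed loop is ISS if there are $\beta\in\mathcal{KL}$ and $\rho\in\mathcal K_\infty$ such that every initially feasible trajectory satisfies
$$\|x(k)\|\le\beta(\|x(0)\|,k)+\rho(\|w\|_\infty).\tag{2}$$

*Definition 2.* The asymptotic gain at horizon $N$ is
$$g_N=\sup\ \limsup_{k\to\infty}\frac{\|x(k)\|}{\|w\|_\infty},\tag{3}$$
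where the supremum is over all initially feasible closed-loop trajectories with $w\not\equiv0$.

*Lemma 1 ([12]; see [13] for the version without continuity).* Let $\mathcal Z$ be robustly positively invariant for $z^+=F(z,v)$, $v\in\mathbb W$. Suppose that, on $\mathcal Z$,
$$\alpha_1(\|z\|)\le\mathcal V(z)\le\alpha_2(\|z\|),\qquad \mathcal V(F(z,v))-\mathcal V(z)\le-\alpha_3(\|z\|)+\alpha_4(\|v\|),$$
with all $\alpha_i\in\mathcal K_\infty$. Then there are $\beta\in\mathcal{KL}$ and $\rho\in\mathcal K_\infty$ such that $\|z(k)\|\le\beta(\|z(0)\|,k)+\rho(\|v\|_\infty)$ whenever $z(0)\in\mathcal Z$.

## III. MPC With Preview and an Undetectable Stage Cost

### A. MPC with disturbance preview

Let $l(x,u)=\|x\|_Q^2+\|u\|_R^2$ and $V_f(x)=\|x\|_P^2$, where $Q\ge0$, $R>0$ and $P\ge0$. Given $z=(x_0,w_0,\dots,w_{N-1})$, the controller solves
$$
\begin{aligned}
V(z)=\min\ &\sum_{i=0}^{N-1}l(x_i,u_i)+V_f(x_N)\\
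\text{subject to }\ &x_{i+1}=f(x_i,u_i,w_i),\quad x_i\in\mathbb X,\quad u_i\in\mathbb U,\quad x_N\in\mathbb X_f,
\end{aligned}\tag{4}
$$
and applies $u_0$. A sequence that satisfies the constraints is called a *plan*, and $\mathcal Z_N$ is the set of $z$ that admit one. For each $z\in\mathcal Z_N$, one optimal plan is selected arbitrarily. All results hold for every selection.

*Remark 1.* The stage cost in [1] also contains $\|w_i\|_S^2$. This term does not affect the minimisers and is omitted.

### B. Terminal conditions

*Assumption 4.* $\mathbb X_f\subseteq\mathbb X$ is a closed neighbourhood of the origin. There are $\sigma_1\in\mathcal K_\infty$ and $u_f:\mathbb X_f\to\mathbb U$ such that, for all $x\in\mathbb X_f$,
$$f(x,u_f(x),w)\in\mathbb X_f\quad\text{for all }w\in\mathbb W,\tag{5}$$
$$V_f(f(x,u_f(x),0))+l(x,u_f(x))\le V_f(x)-\sigma_1(\|x\|).\tag{6}$$

This is Assumption 4 of [1], with the explicit requirement that $\mathbb X_f$ be a closed neighbourhood of the origin, as the polytopes constructed there are. It implies $V_f(x)\ge\sigma_1(\|x\|)$ on $\mathbb X_f$, so $P>0$. Taking $x=0$ then gives $f(0,0,0)=0$.

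By uniform continuity, there is $\delta\in\mathcal K_\infty$ such that
$$V_f(f(x,u_f(x),w))+l(x,u_f(x))\le V_f(x)-\sigma_1(\|x\|)+\delta(\|w\|)\tag{7}$$
on $\mathbb X_f\times\mathbb W$. As in [1], shifting an optimal plan and appending $u_f(x_N)$ gives a plan at the successor $z^+=(x_1,w_1,\dots,w_N)$. Hence $\mathcal Z_N$ is robustly positively invariant, and
$$V(z^+)\le V(z)-l(x_0,u_0)-\sigma_1(\|x_N\|)+\delta(\|w_N\|).\tag{8}$$
Using $u_f$ throughout the horizon gives
$$V(z)\le V_f(x_0)+\sum_{i=0}^{N-1}\delta(\|w_i\|)\qquad\text{if }x_0\in\mathbb X_f.\tag{9}$$

### C. Theoretical analysis

The following condition involves only the plant.

*Assumption 5.* $f$ is Lipschitz in $u$ with a uniform constant $L$, and $f(x,0,0)\ne0$ for all $x\in\mathbb X\setminus\{0\}$.

*Lemma 2.* Under Assumptions 1–5, for each $N$ there is $\alpha\in\mathcal K_\infty$ such that every optimal plan at every $z\in\mathcal Z_N$ satisfies
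$$\sigma_1(\|x_N\|)+\sum_{i=0}^{N-1}\delta(\|w_i\|)\ge\alpha(\|z\|).\tag{10}$$

*Proof:* Since $\mathcal Z_N$ is bounded, it suffices to show that $x_0\to0$ along every sequence of optimal plans in which $x_N$ and all $w_i$ tend to zero. Let $(\bar x_i,\bar u_i)$ be the limit of a convergent subsequence. Then $\bar x_{i+1}=f(\bar x_i,\bar u_i,0)$ and $\bar x_N=0$. We show that $\bar x_{i+1}=0$ implies $\bar x_i=0$.

Fix a small $t>0$ and put $v=(1-t)\bar u_i\in\mathbb U$. Since $\|f(\bar x_i,v,0)\|\le Lt\|\bar u_i\|$, this point is interior to $\mathbb X_f$. Far enough along the subsequence, we therefore obtain another plan by keeping $u_0,\dots,u_{i-1}$, applying $v$, and using $u_f$ afterwards. Optimality, nonnegativity of the costs and (7) give
$$l(x_i,u_i)\le l(x_i,v)+V_f(f(x_i,v,w_i))+\sum_{j=i+1}^{N-1}\delta(\|w_j\|).$$
In the limit,
$$(2t-t^2)\|\bar u_i\|_R^2\le\|P\|L^2t^2\|\bar u_i\|^2 .$$
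Dividing by $t$ and letting $t\to0$ yields $\bar u_i=0$. Thus $f(\bar x_i,0,0)=0$, and $\bar x_i=0$ by Assumption 5. Backward induction gives $\bar x_0=0$. ∎

*Theorem 1.* Suppose that Assumptions 1–5 hold. Then, for every $N\ge1$, the MPC algorithm (4) is recursively feasible and the closed loop is ISS. No condition beyond $Q\ge0$ is placed on the state weight.

*Proof:* Recursive feasibility was shown above. Define
$$\mathcal V(z)=V(z)+\sum_{i=0}^{N-1}(i+1)\,\delta(\|w_i\|).$$

First, $V(z)\ge V_f(x_N)\ge\sigma_1(\|x_N\|)$, so (10) gives $\mathcal V(z)\ge\alpha(\|z\|)$.

Second, $\mathcal V$ is bounded on $\mathcal Z_N$ and tends to zero as $z\to0$, by (9). Hence it has a $\mathcal K_\infty$ upper bound.

Third, (8) and (10) give
$$
\begin{aligned}
\mathcal V(z^+)-\mathcal V(z)&\le-\sigma_1(\|x_N\|)-\sum_{i=0}^{N-1}\delta(\|w_i\|)+(N+1)\delta(\|w_N\|)\\
&\le-\alpha(\|z\|)+(N+1)\delta(\|w_N\|).
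\end{aligned}
$$
Lemma 1 applies, and (2) follows because $\|z(0)\|\le\|x(0)\|+\sqrt N\|w\|_\infty$. ∎

The compactness argument does not say how the gain depends on $N$. To bound this dependence, we assume more regularity.

*Assumption 6.* $\sigma_1(s)=\sigma s^2$ for some $\sigma>0$. The map $f$ is uniformly Lipschitz in $w$ and is $C^1$ near the origin. The matrix $A=f_x(0,0,0)$ is invertible.

Put $B=f_u(0,0,0)$ and define the Hamiltonian matrix
$$H=\begin{bmatrix}I&0\\Q&I\end{bmatrix}\begin{bmatrix}A^{-1}&0\\0&A^T\end{bmatrix}\begin{bmatrix}I&BR^{-1}B^T\\0&I\end{bmatrix}.$$
The relation $(x_i,p_i)=H(x_{i+1},p_{i+1})$ is equivalent to
$$x_{i+1}=Ax_i+Bu_i,\qquad Ru_i=-B^Tp_{i+1},\qquad p_i=Qx_i+A^Tp_{i+1}.\tag{11}$$
Let $\Lambda$ be the spectral radius of $H$. Since $\det H=1$, we have $\Lambda\ge1$. Let $\mathcal E\subset\mathbb R^{2n}$ be the spectral subspace of $H$ for the eigenvalues of modulus greater than one. Write $\pi(x,p)=x$ and $\mathcal S=\pi\mathcal E$.

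Linearising the optimality system is a standard tool in turnpike theory [14]. Here $H$ may have eigenvalues on the unit circle, and the next lemma accounts for them.

*Lemma 3.* Under Assumptions 1–6, $\pi$ is injective on $\mathcal E$. Moreover, there are an integer $T_0\ge1$ and $C_1>0$ such that all $y_{-T_0},\dots,y_{T_0}\in\mathbb R^n$ satisfy
$$\|y_0\|\le\tfrac14\max_j\|y_j\|+C_1\max_{j<T_0}\big(\|y_{j+1}-Ay_j\|+\|Qy_j\|+\operatorname{dist}(y_j,\mathcal S)\big).\tag{12}$$

*Proof:* Let $(x_0,p_0)$ lie in the complexification of $\mathcal E$, with $Qx_0=0$ and $Ax_0=sx_0$ for some $|s|=1$. We claim that $(x_0,p_0)=0$.

The sequence $(x_i,p_i)=H^{-i}(x_0,p_0)$ tends to zero and satisfies (11). Telescoping $x_i^*p_i$ gives
$$x_0^*p_0=\sum_{i\ge0}(x_i^*Qx_i+u_i^*Ru_i).$$
Also $x_0^*p_i=\bar s\,x_0^*p_{i+1}$, so $x_0^*p_0=0$. Thus all $u_i$ vanish, and $x_i=s^ix_0\to0$ forces $x_0=0$.

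Now $B^Tp_{i+1}=0$ and $p_i=A^Tp_{i+1}$. Hence $y_i^Tp_i$ is constant along every trajectory of $y^+=Ay+Bv$. Apply (6) at $ty$, divide by $t^2$, and let $t\to0$. The quotient $u_f(ty)/t$ is bounded, and any limit point $v$ satisfies $\|Ay+Bv\|_P\le\|y\|_P$. So a bounded trajectory starts from every $y_0$, which gives $y_0^Tp_0=0$. Therefore $p_0=0$, and the claim holds.

The case $x_0=0$ of the claim gives injectivity. The claim also shows that the complexification of $\ker Q\cap\mathcal S$ contains no eigenvector of $A$ with an eigenvalue of modulus one.

Suppose that (12) fails with $T_0=C_1=J$ for every integer $J\geq1$. Normalise each violating sequence so that $\max_j\|y_j\|=1$. Then $\|y_0\|>1/4$, and the second maximum in (12) is less than $1/J$. A diagonal subsequence converges to a nonzero bounded solution of $y_{j+1}=Ay_j$, $j\in\mathbb Z$, lying in $\ker Q\cap\mathcal S$. Its span is $A$-invariant, and the powers $A^j$, $j\in\mathbb Z$, are uniformly bounded on that span. All eigenvalues of $A$ on the span thus have modulus one, a contradiction. ∎

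In the rest of this section, $C$ denotes positive constants that do not depend on $N$ or on the trajectory. For an optimal plan, put $e=\|x_N\|+\max_i\|w_i\|$.

*Lemma 4.* Under Assumptions 1–6, let $\lambda>\Lambda$, $\nu>1$ and $\eta>0$. There are $r,C>0$, independent of $N$, such that every optimal plan satisfies
$$\|x_0\|\le C\lambda^Ne,\tag{13}$$
$$\operatorname{dist}(x_0,\mathcal S)\le\eta\|x_0\|+C\nu^Ne\qquad\text{if }\lambda^Ne\le r.\tag{14}$$

*Proof:* Call an index $i$ *regular* if $x_N$ is interior to $\mathbb X_f$ and, for $i\le j<N$, the state $x_j$ is interior to $\mathbb X$ and $f$ is $C^1$ near $(x_j,u_j,w_j)$. Suppose that $i$ is regular and freeze $u_i,\dots,u_{N-1}$. Small changes of $x_i$ then keep the tail feasible. The tail cost has gradient $2p_i$ with respect to $x_i$, where
$$p_N=Px_N,\qquad p_j=Qx_j+f_x(x_j,u_j,w_j)^Tp_{j+1}.$$
Write $\zeta_i=(x_i,p_i)$.

In the first step, we show that for every $\tau>0$ there is $r_0>0$ with the following property. If $i+1$ is regular and $\|\zeta_{i+1}\|+\|w_i\|\le r_0$, then $i$ is regular and
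$$\|\zeta_i-H\zeta_{i+1}\|\le\tau\|\zeta_{i+1}\|+C\|w_i\|.\tag{15}$$
Replacing $u_i$ by $(1-t)u_i$ is feasible for small $t>0$ and moves $x_{i+1}$ by at most $Lt\|u_i\|$. By optimality,
$$0\le-2t\|u_i\|_R^2+2tL\|p_{i+1}\|\|u_i\|+o(t),$$
so $\|u_i\|\le C\|p_{i+1}\|$. Invertibility of $A$, Assumption 5 and compactness give $\|x\|\le C\|f(x,0,0)\|$ on $\mathbb X$. Together with the Lipschitz bounds, this yields
$$\|x_i\|+\|u_i\|\le C(\|\zeta_{i+1}\|+\|w_i\|).$$
For small $r_0$, the index $i$ is therefore regular and $u_i$ is interior to $\mathbb U$. Stationarity gives $Ru_i=-f_u(x_i,u_i,w_i)^Tp_{i+1}$. The three equations (11) now hold up to errors $C\|w_i\|+o(1)\|\zeta_{i+1}\|$, uniformly as $r_0\to0$. This proves (15).

In the second step, choose a norm $|\cdot|$ in which $H$ has operator norm less than $\lambda$. For small $\tau$, (15) gives $|\zeta_i|\le\lambda|\zeta_{i+1}|+Ce$. Since $\lambda>1$, we have $\|\zeta_i\|\le C\lambda^{N-i}e$ for as long as the first step applies. If $\lambda^Ne\le r$ and $r$ is small, then $N$ is regular and the induction reaches $i=0$, which proves (13). If $\lambda^Ne>r$, then (13) follows from boundedness of $\mathbb X$.

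In the third step, we use an invariant cone estimate. Split $\zeta=\zeta'+\zeta''$, with $\zeta''\in\mathcal E$ and $\zeta'$ in the complementary spectral subspace. We may decrease $\nu>1$ until it is below the moduli of all eigenvalues on $\mathcal E$. There are then norms on the two subspaces, and numbers $\nu_1<\nu<\nu_2$, such that
$$|H\zeta'|\le\nu_1|\zeta'|,\qquad|H\zeta''|\ge\nu_2|\zeta''|.$$
Fix $\eta'\in(0,1)$ and put $s_i=|\zeta_i'|-\eta'|\zeta_i''|$. If $\tau$, and then $r$, are small enough, (15) gives $s_i\le\nu s_{i+1}+Ce$ for all $i<N$. Hence
$$|\zeta_0'|\le\eta'|\zeta_0''|+C\nu^Ne.$$
By Lemma 3, $|\zeta_0''|\le C_0(\|x_0\|+|\zeta_0'|)$. Also $\operatorname{dist}(x_0,\mathcal S)\le C_0|\zeta_0'|$. The constant $C_0$ does not depend on $\eta'$, so a small $\eta'$ gives (14). ∎

*Theorem 2.* Suppose that Assumptions 1–6 hold. For every $\gamma>\Lambda$ there is $C_\gamma$ such that
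$$g_N\le C_\gamma\gamma^N\qquad\text{for all }N\ge1.$$

*Proof:* Choose $\lambda>\Lambda$ and $\nu>1$ with $\lambda\nu<\gamma$, and apply Lemma 4 with $\eta=1/(8C_1)$. Consider a closed-loop trajectory with $\varepsilon=\|w\|_\infty>0$. Let $V(k)$, $\xi(k)$ and $e(k)$ be the values of $V$, $x_N$ and $e$ at time $k$.

By (6), $\|f(x,u_f(x),0)\|\le C\|x\|$ on $\mathbb X_f$. The Lipschitz bound in $w$ and Young's inequality then show that (7)–(9) hold with $\sigma s^2/2$ in place of $\sigma_1(s)$ and with $\delta(s)=Cs^2$. In particular,
$$V(k+1)\le V(k)-l(x(k),u(k))-\tfrac\sigma2\|\xi(k)\|^2+C\varepsilon^2.\tag{16}$$

Let $r_1>0$ be a small constant, fixed below. If $\sqrt N\lambda^N\varepsilon>r_1$, boundedness of $\mathbb X$ gives $\|x(k)\|\le C\gamma^N\varepsilon$. We may therefore assume $\sqrt N\lambda^N\varepsilon\le r_1$.

Set $M=\lceil N\log_2\lambda\rceil$ and $T=2MT_0+1\le CN$. Suppose that, for some $k$,
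$$V(k+T)>V(k)-\varepsilon^2,\tag{17}$$
and let $I=\{k,\dots,k+T-1\}$. Summing (16) over $I$ gives
$$\|u(j)\|+\|Qx(j)\|+e(j)\le d:=C\sqrt N\varepsilon,\qquad j\in I.$$
By (13), $\|x(j)\|\le C\lambda^Nd\le Cr_1$ on $I$. Fix $r_1$ so small that, for all $j\in I$, inequality (14) applies, $x(j)\in\mathbb X_f$, and $\|f(x(j),0,0)-Ax(j)\|\le\eta\|x(j)\|$. Then
$$\|x(j+1)-Ax(j)\|+\|Qx(j)\|+\operatorname{dist}(x(j),\mathcal S)\le2\eta\|x(j)\|+C\nu^Nd.$$
Whenever $j-T_0$ and $j+T_0$ belong to $I$, inequality (12) now gives
$$\|x(j)\|\le\tfrac12\max_{|i|\le T_0}\|x(j+i)\|+C\nu^Nd.$$
Iterating this $M$ times from the midpoint $k_0=k+MT_0$ yields
$$\|x(k_0)\|\le2^{-M}C\lambda^Nd+2C\nu^Nd\le C\nu^Nd.$$
By (9) at time $k_0$, followed by (16), we obtain $V(k+T)\le\bar V:=CN\nu^{2N}\varepsilon^2$.

Thus, whether or not (17) holds,
$$V(k+T)\le\max\{V(k)-\varepsilon^2,\ \bar V\}\qquad\text{for all }k.$$
It follows that $V(k)\le\bar V$ for all large $k$. Since $\|\xi(k)\|_P^2\le V(k)$, a final use of (13) gives
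$$\limsup_{k\to\infty}\|x(k)\|\le C\sqrt N(\lambda\nu)^N\varepsilon\le C_\gamma\gamma^N\varepsilon.\qquad∎$$

## IV. Implementation Issues

### A. Checking the plant conditions

Let (1) be the exact zero-order-hold sampling, with period $h$, of a $C^1$ system $\dot x=F(x,u,w)$ with $F(0,0,0)=0$. Suppose that solutions exist over one period for all data in $\mathbb X\times\mathbb U\times\mathbb W$. Then $f$ is $C^1$, and hence Lipschitz on this set. Uniqueness of solutions makes $f(\cdot,0,0)$ injective, and $A=e^{hF_x(0,0,0)}$ is invertible. All conditions on the plant in Assumptions 5 and 6 therefore hold.

### B. Calculation of the terminal conditions and the exponent

If $(A,B)$ is stabilisable, the constructions of [1], [15] apply for any $Q\ge0$. Choose $K$ with $A+BK$ Schur stable, choose $\Delta>0$, and solve
$$P=(A+BK)^TP(A+BK)+Q+K^TRK+\Delta.$$
On a small sublevel set of $V_f$, (6) holds with $u_f=Kx$ and $\sigma_1(s)=\lambda_{\min}(\Delta)s^2/2$. This set is contractive, so (5) holds if $\mathbb W$ is small enough. In particular, Theorem 1 covers minimum-energy swing-up of a sampled pendulum from every feasible initial condition.

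For $Q=0$, the eigenvalues of $H$ are those of $A$ and their reciprocals. For a sampled plant with linearised poles $s_j$, this gives
$$\Lambda^N=\exp\big(Nh\max_j|\operatorname{Re}s_j|\big).$$
If all these poles lie on the imaginary axis, then $g_N$ grows at most subexponentially.

## V. Illustrative Examples

### A. A controller that waits for the disturbance

*Theorem 3.* For every $a>1$, there are a scalar plant, constraint sets and a terminal set with the following properties. The weights are $Q=0$ and $R=1$, the exponent is $\Lambda=a$, and $P_0$ denotes the stabilising Riccati solution of the linearisation.

1) For every $P>P_0$, Assumptions 1–6 hold, and
$$g_N\ge\frac{P}{P-P_0}\,a^{N-2}\qquad\text{whenever }a^{N-2}\ge2.$$
Consequently, $\lim_{N\to\infty}g_N^{1/N}=\Lambda$.

2) For $P=P_0$, the same assumptions hold except that $\sigma_1\equiv0$. The closed loop is not ISS for any $N\ge3$.

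*Proof:* Let $b=(a-1)/2$, and let $0<y\le\min\{1/8,1/(4a)\}$ be a constant fixed below. Define
$$f(x,u,w)=(1-\chi(x))(ax+bu+w)+\chi(x)\phi(u),$$
$$\chi(x)=\min\{1,\max\{0,x-1\}\},\qquad\phi(u)=\min\{2,\ y+(1+u)/y\}.$$
Take $\mathbb X=[-2,2]$, $\mathbb U=[-1,1]$, $\mathbb X_f=[-\frac14,\frac14]$ and $\mathbb W=\{|w|\le(a-1)/(4a)\}$.

The plant is Lipschitz, is linear for $x\le1$, and has $f(x,0,0)\ne0$ for $x\ne0$. We have $\Lambda=a$ and $P_0=(a^2-1)/b^2>4$. The law $u_f=-2(1+1/a)x$ is admissible on $\mathbb X_f$ and gives $x^+=x/a+w$. So (5) holds, and (6) holds with
$$\sigma_1(s)=(P-P_0)(1-a^{-2})s^2.$$

Put $\kappa=1-P_0/P\in[0,1)$. Let $N\ge3$, and apply the constant disturbance $w=(a-1)\bar w$, where
$$2\kappa y\,a^{2-N}<\bar w\le y.\tag{18}$$
We show that $x=2$ is a closed-loop equilibrium.

For the unconstrained linear plant, the optimal $M$-step cost is
$$J_M(x)=\frac{(a^Mx+(a^M-1)\bar w)^2}{1/P+(a^{2M}-1)/P_0}=P_0\,\frac{(x+(1-t)\bar w)^2}{1-\kappa t^2},\qquad t=a^{-M}.\tag{19}$$
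At $x=y$, the derivative of the last expression in $t$ has the sign of $\kappa t(y+\bar w)-\bar w$. By (18), this is negative for $t\le a^{2-N}$. Hence
$$J_{N-2}(y)<J_{N-1}(y).\tag{20}$$

For $M\ge1$, we have $J_M(y)\le4P_0y^2/(1-a^{-2})$. Along the corresponding optimal trajectory, $u_i^2\le J_M(y)$. Applying (19) to each tail also gives $|x_i|\le y+\sqrt{J_M(y)/P_0}$. We can therefore fix $y$, depending only on $a$, so that these trajectories stay in $\mathbb X_f\times\mathbb U$ and $J_M(y)<1/8$.

From $x_0=2$, apply $u_0=0$ and $u_1=-1$, so that $x_1=2$ and $x_2=y$. Then follow the optimal linear trajectory. This plan costs $1+J_{N-2}(y)<9/8$.

Call an input a *jump* if $\phi(u)<2$. A jump has $u<-3/4$, so two jumps cost more than $9/8$. Without a jump, a state $x\ge1$ has a successor that is at least $1$.

Suppose that an optimal plan begins with a jump $u_0=-1+s$, $s\ge0$. It has no second jump and ends in $\mathbb X_f$, so $x_i<1$ for all $i\ge1$. Its tail thus obeys the linear dynamics. By (19), its cost is at least
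$$(1-s)^2+J_{N-1}(y+s/y)\ge1-2s+J_{N-1}(y)+2P_0s\ge1+J_{N-1}(y).$$
By (20), this contradicts optimality. Every optimal first input therefore leaves the state at $2$.

If $\kappa=0$, then (18) allows arbitrarily small disturbances, which contradicts (2). If $\kappa>0$ and $a^{N-2}\ge2$, the interval (18) is nonempty. Letting $\bar w$ tend to its lower endpoint gives
$$g_N\ge\frac{a^{N-2}}{(a-1)y\kappa}\ge\frac{a^{N-2}}{\kappa}.$$
The limit in 1) now follows from Theorem 2. ∎

For example, $a=2$ allows $y=1/32$ and gives $P_0=12$. With $P=24$ and $N=20$, the constant disturbance $w=2\times10^{-7}$ holds the state at $2$ forever.

*Remark 2.* The disturbance has no effect on the plant at $x=2$. The state stays there because the preview always makes departure look cheaper one step later. If $P>P_0$ and the same controller is given a zero preview, then $J_M(y)$ is strictly decreasing in $M$, and the controller leaves at once.

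### B. A plant with a dead-beat mode

*Proposition 1.* There is a Lipschitz plant satisfying Assumptions 1–4, with singular $Q$ and $\sigma_1(s)=s^2$, for which the undisturbed closed loop has a trajectory that does not converge to the origin, for every $N\ge3$. The minimiser of (4) is unique along this trajectory.

*Proof:* Write $x=(\theta,v)$, put $\varphi(\theta)=2\theta^2/(1+\theta^2)$, and let
$$\theta^+=\min\{1,2-2u\}\,\varphi(\theta)+w^{(1)},\qquad v^+=\theta\,u(7-6u)+w^{(2)}.$$
Take $\mathbb X=[-2,2]^2$, $\mathbb U=[-1,1]$, $\mathbb W=[-\frac18,\frac18]^2$ and $\mathbb X_f=[-\frac14,\frac14]^2$. The weights are $Q=\operatorname{diag}(0,1)$, $R=1$ and $P=2I$. Since $|\varphi(\theta)|\le|\theta|/2$ on $\mathbb X_f$, Assumption 4 holds with $u_f=0$ and $\sigma_1(s)=s^2$. Assumption 5 fails only because $f((0,v),0,0)=0$.

Let $w\equiv0$ and $x_0=(\theta,0)$ with $1<\theta\le2$. The iterates $\varphi^j(\theta)$ decrease strictly to $1$. To reach $\mathbb X_f$, a plan must therefore have a first index $j$ with $u_j>1/2$, and at that index $\theta_j=\varphi^j(\theta)$.

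On $[\frac12,1]$ we have $u(7-6u)\ge3-2u\ge1$. Thus $v_{j+1}>1$, which forces $j\le N-2$. Moreover,
$$u_j^2+v_{j+1}^2\ge u_j^2+\theta_j^2+(3-2u_j)^2-1=1+\theta_j^2+(1-u_j)(7-5u_j).$$
Every plan thus costs at least $1+(\varphi^{N-2}(\theta))^2$. Equality requires $j=N-2$, $u_j=1$, and all other inputs equal to zero. That input sequence is feasible, ends at the origin and attains the bound, so it is the unique minimiser. Its first input is zero because $N\ge3$. Hence $x(k)=(\varphi^k(\theta),0)\to(1,0)$. ∎

## VI. Conclusions

For plants that are Lipschitz in the input and whose free motion cannot hit the origin, the terminal margin of [1] makes MPC with preview ISS without any detectability of the stage cost. Under Assumption 6, the asymptotic gain is at most $\Lambda^{N+o(N)}$. For every $\Lambda>1$, some plant attains this exponent regardless of the size of the margin. We have not shown that the exponent is attained for every prescribed linearisation with singular $Q$. That question, and the effect of preview errors, remain open.
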